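# Asymptotically Optimal Sequential Testing of Equicorrelated Streams with Error Control under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ Gaussian streams with common correlation $\rho$, a known number of which carry a signal of size $\mu$. Dey and Bhandari showed that a gap rule finds the signals with familywise error $\gamma$ after about $(1-\rho)|\log\gamma|/\mu^2$ observations, so that correlation is a blessing. We ask how much of this blessing remains, on the same data, if the error guarantee must hold for every joint law with the given marginals. We show that the optimal expected sample size is multiplied by $1/\Theta((1-\rho)/\mu)$, where $\Theta$ is an explicit function increasing from $0$ to $1$. The relative error of this formula is $O(\mu)$, uniformly in $\rho$ and $K$. Protection against arbitrary dependence is therefore free when $\mu\ll1-\rho$, and has unbounded cost when $1-\rho\ll\mu$. For weak signals, a gap rule built on a bounded score attains the optimum without knowledge of $\rho$. For every $\mu$, we also find the sharp ceiling on what any form of dependence can contribute. Parallel results hold when only bounds on the number of signals are known.

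**Keywords.** *Sequential multiple testing, Arbitrary dependence, Equicorrelation, Gap rule, Least favourable coupling.*

## 1 Introduction

When several data streams are tested together, their marginal laws are often better understood than their joint law. The sequential multiple testing literature has responded in two ways:

1. The joint law is modelled, and the procedure is optimized within the model. Song and Fellouris (2017), He and Bartroff (2021) and Liu and Song (2026) treat independent streams. Chaudhuri and Fellouris (2024) allow a finite family of joint laws. Dey and Bhandari (2023) treat equicorrelated Gaussian streams. With $m$ signals of size $\mu$ and error levels $\alpha,\beta$, their gap rule has average sample number (ASN) asymptotic to $(1-\rho)|\log(\alpha\wedge\beta)|/\mu^2$. They call the factor $1-\rho$ a blessing of dependence.

2. The joint law is left free. De and Baron (2012) and Bartroff and Song (2014) control both familywise error rates under any dependence, using statistics computed within each stream. Dubey and Huo (2026) prove validity of averaged evidence under any dependence, but optimality only under independence. Khosravi and Huo (2026) observe in simulations that bets on paired differences stay valid and become faster under positive correlation. Arnold et al. (2026) study how covariance should enter linear bets on a mean vector.

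The first approach gains speed by trusting the model, and the second gives up the model. We ask how far the two can be combined. *If the data are equicorrelated Gaussian, how fast can a procedure be while controlling its errors under every coupling of the marginals?*

For a known number of signals, the answer is

$$
\frac{1-\rho}{\mu^2}\cdot\frac{|\log(\alpha\wedge\beta)|}{\Theta\big((1-\rho)/\mu\big)},
$$

to first order as $\alpha,\beta\to0$ and up to a factor $1+O(\mu)$. The function $\Theta$ is given parametrically, for $b>0$, by

$$
\tau=\int_{-b}^{b}\big(1-e^{(z^2-b^2)/2}\big)\,dz,\qquad \Theta(\tau)=2\Phi(b)-1-(2b-\tau)\varphi(b). \tag{1}
$$

One might expect robustness to become costly at $1-\rho\approx\mu^2$, where a single observation vector starts to separate the hypotheses. The transition comes much earlier, at $1-\rho\approx\mu$. Table 1 summarizes the results.

| Prior information | Errors controlled in the Gaussian model | Errors controlled under all couplings, up to $1+O(\mu)$ | Ceiling over all data laws |
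|---|---|---|---|
| Number of signals known | $\dfrac{\mu^2}{1-\rho}$ | $\dfrac{\mu^2}{1-\rho}\,\Theta\Big(\dfrac{1-\rho}{\mu}\Big)$ | $\mu\sqrt{2/\pi}+\mu^2/2$ |
| Number strictly between its smallest and largest allowed values | $\dfrac{\mu^2}{2\sigma_1^2}$ | $\dfrac{\mu^2}{2\sigma_1^2}\,\Theta\Big(\dfrac{\sigma_1^2}{\mu}\Big)$ | $\mu\varphi(\mu/2)+\frac{\mu^2}{2}\Phi(\mu/2)$ |

*Table 1. Information per observation. The optimal ASN is $|\log(\alpha\wedge\beta)|$ divided by the entry. Here $\sigma_1^2$ is the variance of one stream given the others. The last two columns are new, and both require validity under all couplings.*

General theory expresses constants of this kind as relative-entropy projections (Agrawal et al., 2026; Ram and Ramdas, 2026; Degenne and Serré, 2026). Here the projection is onto an infinite-dimensional set of couplings. To our knowledge it has not been evaluated before.

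Our **main contributions** are the following:

1. We find the sharp ceiling on the benefit of dependence, for all $\mu$ and $K$ (Theorem 2).
2. We evaluate the projection, uniformly in $\rho$ and $K$, by constructing a nearly least favourable coupling and a matching bounded score (Theorem 3).
3. We give an explicit gap rule with non-asymptotic ASN bounds that match to first order (Theorem 4). It remains optimal when $\rho$ is estimated (Theorem 7).

Section 2 sets up the problem, and Section 3 reduces it to the projection. Section 4 contains the main results. Sections 5 and 6 treat other error rates and unknown $\rho$. Section 7 gives numerical values, and Section 8 concludes.

Throughout, $M_K(\rho)$ is the $K\times K$ equicorrelation matrix, and $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$. The letter $C$ denotes absolute constants that may change from line to line, and $\mu_0$ is a sufficiently small absolute constant.

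## 2 Preliminaries

### 2.1 The Testing Framework

Let $\mathbf X_n=(X_{1n},\dots,X_{Kn})$, $n\ge1$, be i.i.d., with $K\ge2$. Put $S_{i,n}=\sum_{t\le n}X_{it}$. The signal size $\mu>0$ is known.

For $A\subset[K]$, let $\Pi_A$ be the set of **all** laws on $\mathbb R^K$ whose $i$th marginal is $N(\mu,1)$ for $i\in A$ and $N(0,1)$ otherwise. It contains

$$P_{A,\rho}=N_K\big(\mu\mathbf 1_A,\,M_K(\rho)\big),\qquad 0\le\rho\le1 .$$

The signal set lies in a known class $\mathcal P$, which is one of

$$\mathcal P_m=\{A:|A|=m\},\quad 0<m<K;\qquad \mathcal P_{\ell,u}=\{A:\ell\le|A|\le u\},\quad 0<\ell<u<K .$$

A sequential test $(T,D)$ consists of a stopping time $T$ and a set $D$ of declared signals, determined at time $T$. Let $\Delta_{\alpha,\beta}(\mathcal P)$ be the class of tests which, for every $A\in\mathcal P$ and every $Q\in\Pi_A$, stop almost surely and satisfy

$$\mathbb P_Q(D\setminus A\ne\emptyset)\le\alpha,\qquad \mathbb P_Q(A\setminus D\neq\emptyset)\le\beta .$$

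We study

$$N_{\alpha,\beta}(P)=\inf_{(T,D)\in\Delta_{\alpha,\beta}(\mathcal P)}\mathbb E_P[T].$$

### 2.2 Information Numbers

For $A\in\mathcal P$ and $P\in\Pi_A$, define $J(P,B)=\inf_{Q\in\Pi_B}\mathrm{KL}(P\|Q)$ and

$$J_I(P)=\min_{B\in\mathcal P:\,A\setminus B\ne\emptyset}J(P,B),\qquad J_{II}(P)=\min_{B\in\mathcal P:\,B\setminus A\ne\emptyset}J(P,B).$$

For $B\ne A$, restriction to one marginal gives $J(P,B)\ge\mu^2/2$. Inequality (7) below shows that $J(P,B)$ is finite.

Given $A\neq B$ in $\mathcal P$, write $v=\mathbf 1_B-\mathbf 1_A$ and $Y=\mathbf X_1-\mu\mathbf 1_A$. Then $Y_i$ is $N(0,1)$ under $\Pi_A$ and $N(\mu v_i,1)$ under $\Pi_B$.

Call $B$ *crossing* if $v$ takes both values $\pm1$, and *nested* otherwise. A nested $B$ has $v_j=0$ for some $j$, since $A\cap B\neq\emptyset$. A *swap* is a crossing $B$ with $|A\triangle B|=2$. A *flip* is a $B$ with $|A\triangle B|=1$.

Put $d_I=2$ if $|A|$ is the smallest size allowed by $\mathcal P$, and $d_I=1$ otherwise. Define $d_{II}$ likewise with the largest size. In $\mathcal P_m$ both equal $2$. For $\bullet\in\{I,II\}$ we have:

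**(★)** If $d_\bullet=2$, every set in the minimum defining $J_\bullet$ is crossing, and one of them is a swap. If $d_\bullet=1$, one of them is a flip.

### 2.3 The Efficiency Function

For $b>0$ let

$$h(z)=\Big(1-\frac{\varphi(b)}{\varphi(z)}\Big)_+,\qquad k=1-h .$$

The integral $\tau=\int h(z)\,dz$ increases continuously and strictly from $0$ to $\infty$ with $b$. We may therefore regard $b$, $h$ and $k$ as determined by $\tau$. Write $\mathbb Eh$ for $\mathbb E h(Z)$, and so on. Since $k\varphi=\varphi\wedge\varphi(b)$, we have $\mathbb E[hk]=\tau\varphi(b)$. Define

$$\Theta(\tau)=1-\mathbb Ek^2=2\mathbb Eh-\mathbb Eh^2=\mathbb Eh^2+2\tau\varphi(b),\qquad \Psi(\tau)=\Theta(\tau)/\tau . \tag{2}$$

Computing $\mathbb Ek^2$ gives (1).

**Lemma 1.**

*(a) $\mathbb Eh^2\le\mathbb Eh\le\Theta(\tau)$ and $h(0)^2\le\tau\le2b$.*

*(b) $\Theta$ increases from $0$ to $1$. The function $\Psi$ is nonincreasing, $\Psi(0+)=\sqrt{2/\pi}$, and $\Psi(\tau)\ge\Theta(1)/(1+\tau)$.*

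*Proof.* (a) We have $0\le h\le1$, with support $[-b,b]$. Concavity of $h$ on its support gives $\tau\ge bh(0)$. Also $h(0)\le1\wedge(b^2/2)\le b$.

(b) The function $k$ decreases pointwise from $1$ to $0$ as $b$ increases, which gives the first claim. Next, $\Theta=\int h\,(\varphi+\varphi(b))$, so $2\varphi(b)\le\Psi\le2\varphi(0)$. This gives $\Psi(0+)$.

If $f\ge0$ is bounded and $\int f=\tau$, then concavity gives

$$\mathbb E[2f-f^2]\le\Theta(\tau)+2\mathbb E[k(f-h)]\le\Theta(\tau).$$

For $\tau'>\tau$, take $f$ to be $\tau/\tau'$ times the function $h$ belonging to $\tau'$. This gives $\Theta(\tau)\ge(\tau/\tau')\Theta(\tau')$, so $\Psi$ is nonincreasing. The last bound follows from the monotonicity of $\Psi$ when $\tau\le1$, and of $\Theta$ when $\tau\ge1$. ∎

For $0\le\rho<1$ and $d\in\{1,2\}$, set

$$\sigma_1^2=\frac{(1-\rho)(1+(K-1)\rho)}{1+(K-2)\rho},\qquad\sigma_2^2=1-\rho,\qquad \tau_d=\frac{\sigma_d^2}{\mu},$$

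$$I_d=\frac{d\mu^2}{2\sigma_d^2},\qquad R_d=I_d\,\Theta(\tau_d)=\frac{d\mu}{2}\Psi(\tau_d).$$

Inverting $M_K(\rho)$ shows that $\sigma_1^2$ is the variance of one coordinate given the others. It also shows that $\mathrm{KL}(P_{A,\rho}\|P_{B,\rho})$ equals $I_1$ for a flip and $I_2$ for a swap. Since $\sigma_2\le\sigma_1$, Lemma 1 gives $2R_1\le R_2\le\mu$.

## 3 Asymptotic Expansion of the Optimal Expected Sample Size

This section follows established lines. The duality (6) is a concrete form of a result of Ram and Ramdas (2026) for weakly compact convex nulls. Its additive form comes from transport duality, as in Wang (2025). We include the argument for completeness.

**Lower bound.** Suppose that $\mathbb E_P[T]$ and $\mathrm{KL}(P\|Q)$ are finite, and let $E=\{T<\infty,\,D=A\}$. Apply Wald's identity to the log-likelihood ratio, and then Jensen's inequality on $E$ and on its complement. This gives the standard inequality

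$$\mathbb E_P[T]\,\mathrm{KL}(P\|Q)\ge\mathbb P_P(E)\log\frac1{\mathbb P_Q(E)}-\log2 . \tag{3}$$

For a test in $\Delta_{\alpha,\beta}(\mathcal P)$ and $P\in\Pi_A$, we have $\mathbb P_P(E)\ge1-\alpha-\beta$. For $Q\in\Pi_B$, we have $\mathbb P_Q(E)\le\alpha$ if $A\setminus B\neq\emptyset$, and $\mathbb P_Q(E)\le\beta$ if $B\setminus A\ne\emptyset$. Hence

$$N_{\alpha,\beta}(P)\ge\frac{(1-\alpha-\beta)|\log\alpha|-\log2}{J_I(P)}\ \vee\ \frac{(1-\alpha-\beta)|\log\beta|-\log 2}{J_{II}(P)} . \tag{4}$$

**Duality.** An *additive e-value* for $B$ is a nonnegative function $F(x)=\sum_iu_i(x_i)$, with integrable terms, whose mean is one under some, hence every, $Q\in\Pi_B$. By Jensen's inequality,

$$\mathbb E_P\log F\le J(P,B). \tag{5}$$

Consider the strictly positive sums $\sum_i u_i(x_i)$ of rational-valued step functions with finitely many dyadic breakpoints. Normalizing them gives a countable family $\mathcal F_B$ of additive e-values. We claim that

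$$J(P,B)=\sup_{F\in\mathcal F_B}\mathbb E_P\log F . \tag{6}$$

Cut each axis at the points $j2^{-r}$, $|j|\le r2^r$, and let $Q^r$ be the array of cell probabilities of $Q$. The arrays $Q^r$ with $Q\in\Pi_B$ form the whole polytope with the prescribed margins, because each cell can be filled with the product of the conditional marginals.

Let $Q_r\in\Pi_B$ minimize $\mathrm{KL}(P^r\|Q^r)$. The minimum $J_r$ is finite and nondecreasing in $r$. Put $f=P^r/Q_r^r$ on the cells charged by $P$, and $f=0$ elsewhere. Differentiating along the segment from $Q_r$ to $Q$ gives $\mathbb E_Qf\le1$ for all $Q\in\Pi_B$. By linear programming duality, $f$ is dominated by a sum of step functions $u_i(x_i)$ with mean at most one. Raising their values slightly to rationals and normalizing shows that the supremum in (6) is at least $J_r$.

The set $\Pi_B$ is weakly compact, so $(Q_r)$ has a limit point $Q_\infty\in\Pi_B$. Cell boundaries are $Q_\infty$-null. Lower semicontinuity and data processing therefore give $\mathrm{KL}(P^s\|Q_\infty^s)\le\lim_rJ_r$ for each $s$. Letting $s\to\infty$ yields $J(P,B)\le\lim_rJ_r$. Together with (5), this proves (6).

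**A universal test.** Enumerate $\mathcal F_B=\{F_{B,1},F_{B,2},\dots\}$ and put

$$W_n^B=\sum_{j\ge1}2^{-j}\prod_{t\le n}F_{B,j}(\mathbf X_t).$$

Let $T^\circ$ be the first $n$ at which some $D\in\mathcal P$ satisfies, for all $B\in\mathcal P$,

$$W_n^B\ge1/\alpha\ \text{ if } D\setminus B\ne\emptyset,\qquad W_n^B\ge1/\beta\ \text{ if }B\setminus D\ne\emptyset .$$

Declare such a $D$. Under $\Pi_A$ the process $W^A$ is a nonnegative martingale with mean one. Ville's maximal inequality then gives both error bounds.

Fix $P\in\Pi_A$ and $\varepsilon\in(0,1)$. For each $B\ne A$, choose $j_B$ with $\theta_B:=\mathbb E_P\log F_{B,j_B}\ge(1-\varepsilon)J(P,B)$. Let $a_B$ be $j_B\log2$ plus the logarithm of the threshold required of $W^B$ when $D=A$.

If $T^\circ>n$, one of the walks $\sum_{t\le n}\log F_{B,j_B}(\mathbf X_t)$ lies below $a_B$. These walks have bounded increments. For $n\ge(1+\varepsilon)\max_Ba_B/\theta_B$, Hoeffding's inequality gives $\mathbb P_P(T^\circ>n)\le|\mathcal P|e^{-\eta n}$, where $\eta>0$ does not depend on $\alpha,\beta$. Thus

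$$\mathbb E_P[T^\circ]\le(1+\varepsilon)\max_B a_B/\theta_B+O(1).$$

Letting $\varepsilon\to0$ and comparing with (4) proves the following.

**Theorem 1.** *The universal test belongs to $\Delta_{\alpha,\beta}(\mathcal P)$. For every $A\in\mathcal P$ and $P\in\Pi_A$, as $\alpha,\beta\to0$ at arbitrary rates,*

$$\mathbb E_P[T^\circ]\sim\frac{|\log\alpha|}{J_I(P)}\vee\frac{|\log\beta|}{J_{II}(P)}\sim N_{\alpha,\beta}(P).$$

## 4 Main Results for FWER Controlling Tests

### 4.1 A ceiling on the blessing of dependence

Our upper bounds on $J(P,B)$ use a completion device. Let $\nu_1,\dots,\nu_K$ be the marginals prescribed by $\Pi_B$. Let $Q'$ be a measure of total mass $p$ with marginals $Q'_i\le\nu_i$. If $p=1$, then $Q'\in\Pi_B$. If $p<1$, then

$$Q'+(1-p)^{1-K}\bigotimes_i(\nu_i-Q_i')$$

belongs to $\Pi_B$ and dominates $Q'$. In both cases $J(P,B)\le\mathbb E_P\log(dP/dQ')$.

Let $\Lambda_i=-\mu v_iY_i+\mu^2v_i^2/2$ be the $i$th marginal log-likelihood ratio of $A$ against $B$. Take $dQ'=\exp\{-\max(0,\Lambda_1,\dots,\Lambda_K)\}\,dP$. Then $Q_i'\le\nu_i$, so

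$$J(P,B)\le\mathbb E_P\max(0,\Lambda_1,\dots,\Lambda_K). \tag{7}$$

For a flip, the right side equals

$$\bar J_1:=\mathbb E(\mu Z+\mu^2/2)_+=\mu\varphi(\mu/2)+\tfrac12\mu^2\Phi(\mu/2).$$

For a swap with $v_i=-1$ and $v_j=1$, it is at most

$$\bar J_2:=\tfrac12\mu^2+\mu\,\mathbb E[(Y_i)_++(-Y_j)_+]=\mu\sqrt{2/\pi}+\tfrac12\mu^2 .$$

Note that $\bar J_1\le \bar J_2$.

To see that these bounds are sharp, take $P=P_{A,1}$, so that all $Y_i$ equal a common $Z$.

- If $B$ is crossing, with $v_i=-1$ and $v_j=1$, then $F=e^{\Lambda_i}\mathbf 1\{Y_i>0\}+e^{\Lambda_j}\mathbf 1\{Y_j\le0\}$ is an additive e-value. Under $P$ we have $\log F=\mu|Z|+\mu^2/2$.
- If $B$ is nested, with $v_i\ne0=v_j$, then $F=e^{\Lambda_i}\mathbf 1\{v_iY_i<\mu/2\}+\mathbf 1\{v_iY_j\ge\mu/2\}$ is an additive e-value. Under $P$ we have $\log F=(\Lambda_i)_+$.

By (5), $J(P_{A,1},B)$ is at least $\bar J_2$ in the first case and at least $\bar J_1$ in the second. By (6), $\rho\mapsto J(P_{A,\rho},B)$ is a supremum of continuous functions, and so is lower semicontinuous. With (★), this proves:

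**Theorem 2.** *For every $\mu>0$, $K\ge 2$, $A\in\mathcal P$ and $\bullet\in\{I,II\}$,*

$$\max_{P\in\Pi_A}J_\bullet(P)=\lim_{\rho\uparrow1}J_\bullet(P_{A,\rho})=\bar J_{d_\bullet}.$$

For weak signals, dependence can thus raise the information from order $\mu^2$ to order $\mu$, and no further. The next two subsections find what happens in between. There we take $P=P_{A,\rho}$ with $\rho<1$, and $\mu\le\mu_0$.

### 4.2 A nearly least favourable coupling

There are two ways to turn $P$ into a member of $\Pi_B$. One can shift the relevant coordinates, which is expensive when $\rho$ is near $1$. One can also discard mass and complete, as in Section 4.1. We mix the two, shifting by a fraction $h$ of $\mu$ that depends on the common factor.

Let $B$ be a flip ($d=1$) or a swap ($d=2$). Write $\sigma=\sigma_d$ and $\tau=\tau_d$, with the corresponding $b,h,k$.

Suppose first that $\mu b>1/4$. Then

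$$1-\Theta(\tau)\le\mathbb Ek=2b\varphi(b)+2\Phi(-b)\le C/b\le C\mu .$$

The Gaussian law $P_{B,\rho}$ therefore gives $J(P,B)\le I_d\le(1+C\mu)R_d$.

Now suppose that $\mu b\le1/4$. Then $\sigma^2=\mu\tau\le1/2$. Put $r=\sqrt{1-\sigma^2}$ and $\kappa=\mu/r$, so that

$$\kappa b\le\tfrac12,\qquad\kappa^2\le2\mu^2,\qquad\kappa\le\mu(1+\sigma^2)=\mu+\mu^2\tau . \tag{8}$$

The $d$ coordinates with $v_i\ne0$ can be written as $Y_i=rZ+\sigma\epsilon_i$. Here the $\epsilon_i$ are independent standard normals, jointly independent of $Z$ and the remaining coordinates. For a swap, $Z$ is the common factor. For a flip, $rZ$ is the conditional mean of $Y_i$ given the other coordinates.

**Construction.** We have $h'(z)=-zk(z)\mathbf 1\{|z|<b\}$ almost everywhere. By (8), the maps $z\mapsto z\pm\kappa h(z)$ are increasing bi-Lipschitz bijections. By change of variables, they carry $w_\pm(z)\varphi(z)\,dz$ to $N(\pm\kappa,1)$, where

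$$w_\pm(z)=(1\pm\kappa h'(z))\frac{\varphi(z\mp\kappa k(z))}{\varphi(z)}=(1\pm\kappa h'(z))\exp\Big\{\pm\kappa zk(z)-\frac{\kappa^2k(z)^2}2\Big\}.$$

Let $w$ be the minimum of $1$ and of those $w_\pm$ whose sign occurs in $v$. In the coordinates $Y$, define

$$Q'(\cdot)=\mathbb E_P\big[w(Z)\,\mathbf 1\{Y+\mu h(Z)v\in\cdot\}\big].$$

If $v_j=0$, then $Q'_j\le N(0,1)$ because $w\le1$. If $v_i=\pm1$, the $i$th coordinate is $r(Z\pm\kappa h(Z))+\sigma\epsilon_i$. Then $w\le w_\pm$ gives $Q_i'\le N(\pm\mu,1)$. The completion device therefore applies.

**Cost.** By the log-sum inequality, adjoining $Z$ to the observation can only increase the relative entropy. Given $Z$ and the unchanged coordinates, $d$ independent normals of variance $\sigma^2$ have been shifted by $\pm\mu h(Z)$. Hence

$$J(P,B)\le\mathbb E[-\log w(Z)]+\frac{d\mu}{2\tau}\mathbb Eh^2 . \tag{9}$$

For $|z|<b$, put $x=\pm\kappa zk(z)$, so that $|x|\le1/2$. The choice of $h$ makes the first-order terms cancel:

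$$-\log w_\pm=\tfrac12\kappa^2k^2-\log(1-x)-x\le\kappa^2k^2\big(\tfrac12+z^2\big).$$

For $|z|>b$ we have $-\log w_\pm=\kappa^2/2\mp\kappa z$. Since $\mathbb E[Z;Z>b]=\varphi(b)$, it follows that

$$\mathbb E[-\log w(Z)]\le d\kappa\varphi(b)+\kappa^2\,\mathbb E[k(Z)(1+Z^2)].$$

Inserting this in (9), and using (2) and (8), gives

$$J(P,B)\le R_d+2\mu^2\big\{\tau\varphi(b)+\mathbb E[k(Z)(1+Z^2)]\big\}.$$

The term in braces is at most $C/(1+\tau)$, because $\tau\le2b$ and $k\varphi\le\sqrt{\varphi(b)\,\varphi}$. Lemma 1 gives $R_d\ge\mu\Theta(1)/(2+2\tau)$. We have shown:

**Lemma 2.** *For a flip ($d=1$) or a swap ($d=2$), $J(P_{A,\rho},B)\le(1+C\mu)R_d$.*

### 4.3 A matching bounded score

Pairing a least favourable law with a bounded score goes back to Huber (1965). Bets on bounded differences are used by Khosravi and Huo (2026), following Waudby-Smith and Ramdas (2024). The task here is to find the score that matches Lemma 2.

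For $\tau>0$ let

$$g(y)=\frac{1-\mu}{\tau}\int_0^yh(z)\,dz,\qquad a=\mathbb Eg(Z+\mu). \tag{10}$$

The function $g$ is odd and continuously differentiable, and $|g|\le(1-\mu)/2$.

Take any $B\in\mathcal P\setminus\{A\}$. Put $d=2$ if $B$ is crossing and $d=1$ if it is nested, and let $\tau\ge\tau_d$.

- If $B$ is crossing, pick $i,j$ with $v_i=-1$ and $v_j=1$, and set $U=g(Y_i)-g(Y_j)$.
- If $B$ is nested, let $H=A\triangle B$ and $s=|H|$, and let $\delta=\pm1$ be the value of $v$ on $H$. Set
$$U=-\delta\Big(\frac1s\sum_{i\in H}g(Y_i)-\frac{\lambda}{K-s}\sum_{j\notin H}g(Y_j)\Big),\qquad\lambda=\frac{(K-1)\rho}{1+(K-2)\rho}\in[0,1].$$

In both cases $|U|\le1-\mu$, and $\mathbb E_QU=-da$ for all $Q\in\Pi_B$. Thus

$$F=\frac{1+U}{1-da}$$

is an additive e-value for $B$. Under $P$ the law of $U$ is symmetric about zero. We estimate $F$ in four steps.

**Step 1: the constant $a$.** For $0\le x\le\mu$,

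$$\mathbb Eh(Z+x)=e^{-x^2/2}\,\mathbb E[h(Z)\cosh(xZ)]\ge(1-\mu^2/2)\mathbb Eh .$$

Therefore

$$a=\int_0^\mu\mathbb Eg'(Z+x)\,dx\ge(1-2\mu)\frac\mu\tau\mathbb Eh . \tag{11}$$

**Step 2: the variance.** Let $g_n$, $n\ge1$, be the coefficients of $g$ in the orthonormal Hermite basis. Then $\mathbb E_P[g(Y_i)g(Y_j)]=\sum g_n^2\rho^n$ for $i\ne j$, and $\sum ng_n^2=\mathbb Eg'(Z)^2$. So $\mathbb E_PU^2=\sum g_n^2\,q(\rho^n)$. Here $q(x)=2(1-x)$ in the crossing case, and in the nested case

$$q(x)=x(1-\lambda)^2+(1-x)\Big(\frac1s+\frac{\lambda^2}{K-s}\Big).$$

The last bracket is convex in $s\in[1,K-1]$, and it is largest at $s=1$ because $\lambda\le1$. For an upper bound we may thus take $s=1$. Then $q(\rho)=\sigma_1^2$, since $\lambda/(K-1)$ is the common coefficient in the regression of one coordinate on the others.

In both cases $q(x)=q(1)+q_1(1-x)$ with $q(1),q_1\ge0$. As $1-\rho^n\le n(1-\rho)$, we get $q(\rho^n)\le nq(\rho)=nd\sigma_d^2$. Using $\sigma_d^2\le\mu\tau$,

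$$\mathbb E_PU^2\le d\sigma_d^2\,\mathbb Eg'(Z)^2\le\frac{d\mu}\tau\mathbb Eh^2 . \tag{12}$$

**Step 3: higher moments.** We use the rotation argument of Pisier (1986). Let $Z_\theta=Z\cos\theta+Z'\sin\theta$, where $Z'$ is an independent copy of $Z$. The derivative of $Z_\theta$ in $\theta$ is standard normal and independent of $Z_\theta$. Minkowski's inequality gives

$$\|g(Z_\theta)-g(Z)\|_p\le\theta\,\|Z\|_p\,\|g'(Z)\|_p .$$

The choice $\theta=\arccos\rho\le C\sqrt{1-\rho}$ bounds $g(Y_i)-g(Y_j)$. The choice $\theta=\pi$ bounds $2g(Z)$.

In the nested case, $-\delta U$ is $\lambda$ times an average of such differences, plus $1-\lambda$ times an average of the $g(Y_i)$. Also $1-\lambda\le1-\rho$. Hence in both cases $\|U\|_p\le C\sigma_d\|g'(Z)\|_p$ for $p=4,6$. Since $h^2\le h(0)^2\le\tau$,

$$\mathbb E_PU^p\le C(\mu\tau)^{p/2}\tau^{-p}\,\mathbb Eh^p\le C\mu^{p/2}\,\frac{\mathbb Eh^2}{\tau}.$$

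Combining this with (12) and $1-U^2\ge\mu$ gives

$$V:=\mathbb E_P\frac{U^2}{1-U^2}\le\mathbb E_PU^2+\mathbb E_PU^4+\frac{\mathbb E_PU^6}{\mu}\le(1+C\mu)\frac{d\mu}\tau\mathbb Eh^2 . \tag{13}$$

**Step 4: negative moments of $F$.** Let $0<t\le1/2$. For $n\ge2$, the coefficient of $x^n$ in $(1+x)^{-t}$ is at most $t(1+t)/2$ in absolute value. The odd moments of $U$ vanish, so $\mathbb E_P(1+U)^{-t}\le1+t(1+t)V/2$. By (11), (13), (2) and Lemma 1(a),

$$
\begin{aligned}
-\frac1t\log\mathbb E_PF^{-t}&\ge da-\frac{1+t}2V\\
&\ge\frac{d\mu}{2\tau}\big\{2(1-2\mu)\mathbb Eh-(1+t)(1+C\mu)\mathbb Eh^2\big\}\\
&\ge\frac{d\mu}{2}\Psi(\tau)\,(1-t-C\mu).
\end{aligned}
$$

By Jensen's inequality the left side is at most $\mathbb E_P\log F$. Taking $\tau=\tau_d$, letting $t\to0$ and using (5) gives the second claim below.

**Lemma 3.** *Let $B$ be nested ($d=1$) or crossing ($d=2$). For $\tau\ge\tau_d$ and $0<t\le1/2$,*

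$$\mathbb E_{P_{A,\rho}}F^{-t}\le\exp\Big\{-t(1-t)(1-C\mu)\frac{d\mu}2\Psi(\tau)\Big\}.$$

*Moreover, $J(P_{A,\rho},B)\ge(1-C\mu)R_d$.*

Lemmas 2 and 3, together with (★) and $R_1\le R_2$, give the central result.

**Theorem 3.** *There are absolute constants $C,\mu_0>0$ with the following property. For all $\mu\le\mu_0$, $0\le\rho<1$ and $K\ge2$, each class $\mathcal P$ of Section 2.1, each $A\in\mathcal P$ and each $\bullet\in\{I,II\}$,*

$$\left|\frac{J_\bullet(P_{A,\rho})}{I_d\,\Theta(\sigma_d^2/\mu)}-1\right|\le C\mu,\qquad d=d_\bullet .$$

**Remark 1.** The order of the error term is sharp. For $d=2$, Theorem 2 and Lemma 1 show that the ratio tends to $1+\mu\sqrt{\pi/8}$ as $\rho\uparrow1$.

### 4.4 Proposed procedure for known number of signals

Let $\mathcal P=\mathcal P_m$, and put

$$\Gamma=|\log(\alpha\wedge\beta)|,\qquad c=\Gamma+\log(m(K-m)),\qquad L=1+\log(2m(K-m)).$$

Fix $\tau>0$ and take $g,a$ from (10). For $i\neq j$ define

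$$G_{ij}(n)=\log\Big\{\frac12\prod_{t\le n}\frac{1+g(X_{it}-\mu)-g(X_{jt})}{1-2a}+\frac12e^{\mu S_{i,n}-n\mu^2/2}\Big\}.$$

Let $D_n$ index the $m$ largest sums $S_{i,n}$, with ties broken by index. We stop at

$$T^\star_\tau=\inf\Big\{n\ge1:\min_{i\in D_n,\ j\notin D_n}G_{ij}(n)\ge c\Big\}$$

and declare $D_{T^\star_\tau}$. Replacing $G_{ij}(n)$ by $\mu(S_{i,n}-S_{j,n})/(1-\rho)$ gives the rule of Dey and Bhandari, with the same threshold $c$.

**Validity.** Let $Q\in\Pi_A$. A wrong decision requires $G_{ij}(n)\ge c$ for some $n$, some $i\notin A$ and some $j\in A$. For each such pair, $e^{G_{ij}}$ is a martingale with mean one. By Ville's inequality, the error probability is at most $m(K-m)e^{-c}=\alpha\wedge\beta$.

By the strong law, $D_n=A$ eventually, and the second summand in $G_{ij}$ diverges for $i\in A$. So the rule stops almost surely.

**Sample size.** Let $P=P_{A,\rho}$ and $\tau\ge\tau_2$. Put $R=(1-C\mu)\mu\Psi(\tau)$, with $C$ as in Lemma 3, so that $R\le I_2$. A Gaussian tail bound gives

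$$\mathbb P_P(D_n\ne A)\le m(K-m)e^{-nI_2/4}.$$

If $D_n=A$ and $T^\star_\tau>n$, then the product in some $G_{ij}(n)$ with $i\in A$, $j\notin A$ is below $2e^c$. By Markov's inequality and Lemma 3, for $0<t\le1/2$,

$$\mathbb P_P(T_\tau^\star>n)\le2m(K-m)\exp\{t(c+\log2)-nt(1-t)R\}.$$

For $x\ge0$ and $y>0$ we have $\sum_{n\ge0}1\wedge e^{x-ny}\le1+(x+1)/y$. Also $c+\log2\le\Gamma+L$. Hence

$$\mathbb E_P[T_\tau^\star]\le1+\frac1R\Big(\frac{\Gamma+2L}{1-t}+\frac Lt\Big).$$

Choose $t=\sqrt L/(\sqrt{\Gamma+2L}+\sqrt L)\le 1/2$, and use $R\le\mu$ to absorb the leading $1$. This gives

$$\mathbb E_P[T^\star_\tau]\le(1+C\mu)\frac{(\sqrt{\Gamma+2L}+\sqrt L)^2}{\mu\Psi(\tau)} . \tag{14}$$

Combining (14) with (4) and Theorem 3, we arrive at:

**Theorem 4.** *Let $\mu\le\mu_0$. For every $\tau>0$ the rule $T_\tau^\star$ belongs to $\Delta_{\alpha,\beta}(\mathcal P_m)$. For all $K,m,\alpha,\beta$, all $A\in\mathcal P_m$ and all $0\le\rho<1$,*

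$$\frac{(1-\alpha-\beta)\Gamma-\log2}{(1+C\mu)R_2}\le N_{\alpha,\beta}(P_{A,\rho})\le\mathbb E_{P_{A,\rho}}[T^\star_{\tau_2}]\le(1+C\mu)\frac{(\sqrt{\Gamma+2L}+\sqrt L)^2}{R_2}.$$

*In particular, let $\mu,\alpha,\beta\to0$ with $\log K=o(\Gamma)$, while $\rho$ and $m$ vary arbitrarily. Then*

$$\mathbb E_{P_{A,\rho}}[T^\star_{\tau_2}]\sim\frac{1-\rho}{\mu^2}\cdot\frac{|\log(\alpha\wedge\beta)|}{\Theta((1-\rho)/\mu)}\sim N_{\alpha,\beta}(P_{A,\rho}). \tag{15}$$

**Remark 2.** The coupling also measures the risk of trusting the Gaussian model. Fix $K$, $\rho$ and $\mu\le\mu_0$, and let $\gamma\to0$. Suppose that, under $P_{A,\rho}$, a test is correct with probability tending to one and has ASN $\sim(1-\rho)|\log\gamma|/\mu^2$. By (3), its error probability under the coupling of Section 4.2 is at least $\gamma^{(1+C\mu)\Theta(\tau_2)+o(1)}$. This applies whether or not the test estimates $\rho$.

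### 4.5 The case with upper and lower bounds on the number of signals

In $\mathcal P_{\ell,u}$ a flip is the hardest alternative whenever it is allowed. The streams that do not change then act as controls, through the coefficient $\lambda$ in Section 4.3. Theorems 1 and 3 give at once:

**Theorem 5.** *Fix $K$, $\mu\le\mu_0$, $0\le\rho<1$ and $A\in\mathcal P_{\ell,u}$. As $\alpha,\beta\to0$, both $\mathbb E_{P_{A,\rho}}[T^\circ]$ and $N_{\alpha,\beta}(P_{A,\rho})$ lie within a factor $1\pm(C\mu+o(1))$ of*

$$
\begin{cases}
(|\log\alpha|/R_2)\vee(|\log\beta|/R_1),&|A|=\ell,\\
|\log(\alpha\wedge\beta)|/R_1,&\ell<|A|<u,\\
(|\log\alpha|/R_1)\vee(|\log\beta|/R_2),&|A|=u.
\end{cases}
$$

**Remark 3.** For this kind of prior information, Dey and Bhandari state the Gaussian ASN constant as $2(1-\rho)/\mu^2$. Applying (3) to a flip with $Q=P_{B,\rho}$ and $\alpha=\beta$ shows that the constant is at least $2\sigma_1^2/\mu^2$. This is strictly larger when $0<\rho<1$, although the two agree as $K\to\infty$. Table 1 therefore uses $I_1$ as the benchmark.

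## 5 General Error Rates

The comparison argument of He and Bartroff (2021) transfers these results to other error metrics.

**Theorem 6.** *Fix $K$ and $\mu$. Suppose that a pair of error metrics satisfies*

$$C_1\,\mathrm{FWER}_\bullet\le\mathrm{MTE}_\bullet\le C_2\,\mathrm{FWER}_\bullet,\qquad \bullet\in\{I,II\},$$

*for all tests and all laws, with $C_1,C_2>0$. Require control of these metrics at levels $\alpha,\beta$ under all couplings. Then, for every $A\in\mathcal P$ and $P\in\Pi_A$, the optimal ASN is asymptotic to $N_{\alpha,\beta}(P)$ as $\alpha,\beta\to0$.*

*Proof.* The class of such tests contains $\Delta_{\alpha/C_2,\beta/C_2}(\mathcal P)$ and is contained in $\Delta_{\alpha/C_1,\beta/C_1}(\mathcal P)$. Theorem 1 gives the same asymptotics for both. ∎

The pair (FDR, FNR) qualifies, with $C_1=1/K$ and $C_2=1$.

## 6 The Case with Unknown Equicorrelation

The universal test does not use $\rho$. The explicit rule uses it only through $\tau$, and is valid for every $\tau$. We may therefore estimate $\tau$ without affecting error control.

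Put $\varepsilon=\mu^{1/4}$ and $n_0=\lceil\mu^{-3/4}\rceil+1$. Let $\hat s^2$ be half the sample variance of $X_{1t}-X_{2t}$, $t\le n_0$. Set $\hat\tau=(1+2\varepsilon)\hat s^2/\mu$, or $\hat\tau=1$ if $\hat s=0$. Run $T^\star_{\hat\tau}$ on the later observations, and let $\widehat T$ be the total sample size. Conditioning on the first $n_0$ observations shows that this test lies in $\Delta_{\alpha,\beta}(\mathcal P_m)$.

Under $P_{A,\rho}$, the variable $(n_0-1)\hat s^2/(1-\rho)$ is $\chi^2_{n_0-1}$. By the usual chi-square tail bound, the event $\{|\hat s^2/(1-\rho)-1|\le\varepsilon\}$ fails with probability at most $2\exp(-\mu^{-1/4}/8)$. Write $\Xi=(\sqrt{\Gamma+2L}+\sqrt L)^2$. The ASN has three parts.

1. The first stage costs $n_0\le C\varepsilon/\mu\le C\varepsilon\,\Xi/R_2$.

2. On the event above, $\tau_2\le\hat\tau\le(1+4\varepsilon)\tau_2$. Since $\Theta$ increases, $\Psi(\hat\tau)\ge\Psi(\tau_2)/(1+4\varepsilon)$. By (14), the second stage has conditional mean at most $(1+C\varepsilon)\Xi/R_2$.

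3. For any $\tau$, a Chernoff bound on the second summand of $G_{ij}$ gives
$$\mathbb P(T^\star_\tau>n)\le2m(K-m)\exp\{(c+\log2)/2-n\mu^2/8\}.$$
Off the event, the second stage therefore has conditional mean at most $C\Xi/\mu^2\le C\Xi/(\mu R_2)$. After multiplication by the failure probability, this is at most $C\varepsilon\,\Xi/R_2$.

Adding the three parts gives the following.

**Theorem 7.** *Let $\mu\le\mu_0$. The rule $\widehat T$ does not use $\rho$ and belongs to $\Delta_{\alpha,\beta}(\mathcal P_m)$. For all $A\in\mathcal P_m$ and $0\le\rho<1$,*

$$\mathbb E_{P_{A,\rho}}[\widehat T]\le(1+C\mu^{1/4})\frac{(\sqrt{\Gamma+2L}+\sqrt L)^2}{R_2}.$$

*Hence (15) holds with $\widehat T$ in place of $T^\star_{\tau_2}$.*

## 7 Numerical Illustration

Table 2 evaluates (1).

| $b$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $\tau=(1-\rho)/\mu$ | 0.079 | 0.550 | 1.496 | 2.720 | 5.214 |
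| $\Theta(\tau)$ | 0.059 | 0.332 | 0.672 | 0.885 | 0.994 |

*Table 2. Fraction of the Gaussian gap rule's efficiency that is compatible with validity under all couplings, as $\mu\to0$.*

For weak signals the loss is below one percent once $1-\rho$ exceeds about $5.2\mu$. At $1-\rho\approx0.55\mu$ the sample size triples.

Theorem 2 needs no assumption on $\mu$. One simulation setting of Dey and Bhandari has $\mu=0.5$ and $\rho=0.9$. There $I_2=2.5$, while $\bar J_2<0.524$. As $\alpha,\beta\to0$, every test that is valid under all couplings needs more than $4.7$ times as many observations as their gap rule.

## 8 Concluding Remarks

For weak signals, the blessing of dependence needs no assumption on the joint law as long as $1-\rho\gg\mu$. Below that scale it saturates, and any further gain has to come from an assumption.

Exchangeability of the noise is one such assumption. If stream $i$ is noise and stream $j$ is a signal, exchangeability makes $\xi=\mu(X_{i1}-X_{j1}+\mu)/(1-\rho)$ symmetric. Then $1+\tanh\xi$ has mean one, a standard construction for testing symmetry (Ramdas et al., 2020). Under the Gaussian law with the two roles reversed, $\xi\sim N(2I_2,2I_2)$, and

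$$\mathbb E\log(1+\tanh\xi)\ge\mathbb E[\xi-\xi^2/2]=I_2-2I_2^2 .$$

In the range $\mu^2\ll1-\rho\ll\mu$, exchangeability alone therefore preserves the full Gaussian information, while $\Theta(\tau_2)\to0$.

We have assumed a known common signal size and have not optimized the constants $C$ and $\mu_0$. For moderate $\mu$, the exact information is given by (6) and bounded by Theorem 2, but we have no closed form for it. It would be interesting to find the analogue of $\Theta$ for other marginals and for correlation matrices with several factors.
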